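\documentclass[a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rmq}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\hat{G}}
\newcommand{\hs}{\hat{s}}

\begin{document}
\title[The Lasso in mixtures with arbitrarily many components]{The Lasso in mixtures of arbitrarily many multivariate Gaussian regressions: oracle inequalities, minimax rates and a critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mixtures of Gaussian regressions with $p$ covariates, a response in $\R^q$, unknown covariance matrices and no bound on the number $k$ of components. We prove $\ell_1$-oracle inequalities which involve neither $k$, nor the smallest proportion, nor the Gram matrix, and we determine the minimax rates up to constants. If the regression matrices have $\ell_1$-norm at most $R$, the rate is $R\sqrt{\min(k,R^q)\log(p)/n}$. If their norms only have a bounded moment of order $\alpha$, the exponent of the rate is $\min(1/2,\alpha/(\alpha+q+2))$. Finally, the penalty $\lambda\sum_j\pi_j|\beta_j|_1^\gamma$ gives a minimax estimator on its own balls if and only if $\gamma\geq 2q/(q+2)$. In particular, when $k$ is unrestricted, the usual proportion-weighted Lasso is optimal for responses of dimension one or two, and in no higher dimension.
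\end{abstract}

\maketitle

\section*{Introduction}

A mixture of regressions describes a population in which the link between a response $Y\in\R^q$ and covariates $x\in\R^p$ changes from one hidden group to another:
$$Y\,|\,x\ \sim\ \sum_{j=1}^k\pi_j\,\mathcal{N}_q(\beta_jx,\Sigma_j).$$
When $p$ exceeds the sample size $n$, the matrices $\beta_j$ are commonly estimated by a version of the Lasso of Tibshirani \cite{Tib}. Khalili and Chen \cite{KC} add the penalty $\lambda\sum_j\pi_j|\beta_j|_1$ to the negative log-likelihood. St\"adler, B\"uhlmann and van de Geer \cite{SBG} consider the three weights $1$, $\sqrt{\pi_j}$ and $\pi_j$. For the first one they prove an oracle inequality under restricted eigenvalue and margin conditions.

These conditions can be dropped if the Lasso is compared with an $\ell_1$-penalized oracle, as in Massart and Meynet \cite{MM}. This was done for mixtures by Meynet \cite{Mey} when $q=1$, and by Devijver \cite{Dev}, whose article is our starting point, for a multivariate response. She assumes that the means and covariances are bounded and that all proportions exceed some $a_\pi\leq 1/k$. For fixed $q$, her Kullback--Leibler oracle inequality requires
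$$\lambda\ \gtrsim\ \frac{k}{a_\pi}\,(\log n)^2\sqrt{\frac{\log p}{n}}.$$
Nguyen, Nguyen, Chamroukhi and McLachlan \cite{NNCM} extend it to mixtures of experts, and point out that the optimal dependence on $k$ is open. The minimax rate on $\ell_1$-balls is classical for $k=1$ \cite{RWY,RT}.

In practice $k$ is unknown, and one would like to leave it free. The recent theory of overspecified mixtures of Khalili, Liu, Nguyen and Ho \cite{KLNH} keeps $p$ and an upper bound on $k$ fixed. Jiang and Guntuboyina \cite{JG} maximize the likelihood over all mixing distributions on a ball. Their squared Hellinger bound is of order $(\log n)^{p+1}/n$, which says nothing once $p\geq\log n$.

In this paper $k$ is arbitrary, possibly infinite, and $p$ may be much larger than $n$. We obtain three kinds of results.
\begin{itemize}
\item With bounded means and covariances, the oracle inequality of \cite{Dev} holds with $\lambda\asymp\sqrt{\log(p)/n}$ for all $k$ at once. No lower bound on the proportions is needed, and the penalty may be as small as $\lambda(\sum_j\pi_j|\beta_j|_1^2)^{1/2}$. A second oracle inequality removes the bound on the means.
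\item We find the minimax rates with no logarithmic gap. The price of $k$ components is $\sqrt k$, until $k$ reaches the number of responses that can be told apart at the noise level. Further components cost nothing.
\item The penalty $\lambda\sum_j\pi_j|\beta_j|_1^\gamma$ is optimal exactly when $\gamma\geq2q/(q+2)$. Thus the estimator of Khalili and Chen, with $k$ free, is minimax for $q\leq2$. For $q\geq3$ there is a regime where consistent estimation is possible and where it fails for every value of $\lambda$.
\end{itemize}

The upper bounds follow the randomized covering method of Barron, Huang, Li and Luo \cite{BHLL} (see also \cite{Zha}), which rests on Maurey's sampling argument \cite{Pis}. Sampling the components of a mixture is also classical \cite{LB}. But if one samples the components and then sparsifies each of them, the two costs multiply and the rate is lost. Our main tool is an \emph{exact} representation of a Gaussian regression as an average of nonnegative functions, each described by $O((1+|\beta|_1)^2\log p)$ bits on average. It is a nonnegative unbiased estimator, in the spirit of \cite{NP,JT}. Poisson sampling then turns it into a random upper bracket for the whole mixture.

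Section \ref{s:frame} sets up the model, and Section \ref{s:res} states the theorems. In Section \ref{s:proofs} they are derived from two propositions, which are established in Section \ref{s:props}. The lemmas are proved in Section \ref{s:details}.

\section{Notations and framework}\label{s:frame}

\subsection{Mixture regression model}
The observations $(X_i,Y_i)\in[-1,1]^p\times\R^q$, $1\leq i\leq n$, are independent. The laws of the $X_i$ are arbitrary, and Dirac masses give a fixed design. Let $\bar P$ be the average of these laws and $\mathcal X$ its support. Given $X_i=x$, the response has an unknown density $s_0(\cdot|x)$, which need not belong to the model. We write
$$\int f=\iint f(x,y)\,dy\,\bar P(dx),\qquad P_nf=\frac1n\sum_{i=1}^nf(X_i,Y_i),\qquad L=\log(2p).$$
Let $\varphi_\Sigma$ be the density of $\mathcal N_q(0,\Sigma)$, and $\varphi=\varphi_{I_q}$. A mixing distribution is a probability $G$ on pairs $(\beta,\Sigma)$ with $\beta\in\R^{q\times p}$. It defines the conditional density
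$$s_G(y|x)=\int\varphi_\Sigma(y-\beta x)\,dG(\beta,\Sigma).$$
The same notation is used for finite measures. A mixture with $k$ components corresponds to a $G$ with $k$ atoms.

\subsection{Boundedness assumptions}
Throughout, the covariance matrices of the model satisfy
\begin{equation}\label{e:cov}
I_q\preceq\Sigma\preceq A_\Sigma I_q .
\end{equation}
Any other positive lower bound reduces to this one by rescaling $Y$. Let $\Theta$ be the set of all such pairs $(\beta,\Sigma)$. For $A\geq1$, let $\Theta_A$ be the subset where $|\beta x|_\infty\leq A$ for all $x\in\mathcal X$.

The dimension $q$ is fixed. Unless stated otherwise, the constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $q$, $A_\Sigma$ and the exponents $\alpha,\gamma$ below. The Euclidean norm is $|\cdot|$.

\subsection{Losses and penalization}
We use the losses
$$KL_n(s,t)=\int s\log\frac st,\qquad h_n^2(s,t)=\int(\sqrt s-\sqrt t)^2\ \leq\ KL_n(s,t).$$
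Let $|\beta|_1$ be the sum of the absolute values of the entries of $\beta$, so that $|\beta x|\leq|\beta|_1$. For $\gamma>0$, put
$$|G|_\gamma=\Big(\int|\beta|_1^\gamma\,dG\Big)^{1/\gamma}.$$
The \emph{Lasso with exponent $\gamma$} is $\hs_\gamma(\lambda)=s_{\hG}$, where $\hG$ is any measurable choice of
\begin{equation}\label{e:lasso}
\hG\in\operatorname*{argmin}_G\big\{-P_n\log s_G+\lambda|G|_\gamma^\gamma\big\},\qquad\lambda>0 .
\end{equation}
The minimum is over all mixing distributions on $\Theta$, and the criterion is convex in $G$. By Lemma \ref{l:kkt}, the minimum is attained by a finite mixture. For $\gamma=1$, this is therefore the estimator of \cite{KC} with $k$ left free.

\section{Oracle inequalities and their optimality}\label{s:res}

We begin with bounded means, as in \cite{Dev}.

\begin{theo}\label{t:bounded}
Let $a\in(0,1]$ and $A\geq1$. Let $S$ be any set of mixing distributions on $\Theta_A$, and let $\pen:S\to[0,\infty)$ satisfy $\pen(G)\geq\lambda|G|_2$. Let $\hG\in S$ minimize $-P_n\log s_G+\pen(G)$ up to an error $\eta\geq0$. There is $\kappa=\kappa(a,q,A_\Sigma)$ such that, if
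$$\lambda\geq\kappa\sqrt{A^qL/n},$$
then for every $s_0$,
$$E\,h_n^2(s_0,s_{\hG})\leq(1+a)\Big[\inf_{G\in S}\big\{KL_n(s_0,s_G)+\pen(G)\big\}+\lambda+\eta\Big].$$
Suppose moreover that each $s_0(\cdot|x)$ is a mixture of Gaussian densities with means in $[-A,A]^q$ and covariances satisfying \eqref{e:cov}, the mixing law depending on $x$ in any way. Then the same bound holds for $E\,KL_n(s_0,s_{\hG})$, with $\kappa$ depending also on $A$.
\end{theo}

For a finite mixture, $|G|_2\leq\sum_j\sqrt{\pi_j}|\beta_j|_1\leq\sum_j|\beta_j|_1$. So the theorem applies to the estimator of \cite{Mey,Dev}, and it removes $k$, $a_\pi$ and $\log n$ from their bounds.

Next we allow unbounded means. For $T\geq1$ and $0<\eps\leq1$, define
$$\gamma_q=\frac{2q}{q+2},\qquad\eps_T=\frac{T^{q+2}L}{n},\qquad
\omega_\gamma(\eps)=\begin{cases}\eps&\text{if }\gamma<q+2,\\ \eps\log(e/\eps)&\text{if }\gamma=q+2,\\ \eps^{\gamma/(2\gamma-q-2)}&\text{if }\gamma>q+2.\end{cases}$$

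\begin{theo}\label{t:free}
Let $\gamma\geq\gamma_q$, and let $\lambda=T^{-\gamma}$ with $T\geq1$ and $\eps_T\leq1$. For every $s_0$,
$$E\,h_n^2(s_0,\hs_\gamma(\lambda))\leq C\Big[\inf_G\big\{h_n^2(s_0,s_G)+\lambda|G|_\gamma^\gamma\big\}+\lambda+\omega_\gamma(\eps_T)\Big].$$
\end{theo}

Here the approximation term is itself a Hellinger distance, so $s_0$ may have heavy tails or be contaminated. For $\gamma=1$ and $q\leq2$, the remainder is $\lambda+L/(n\lambda^{q+2})$.

To judge these bounds, consider two classes. For $k\in\mathbb N^*\cup\{\infty\}$ and $1\leq A\leq R$, let $\mathcal G(k,A,R)$ be the set of distributions on $\Theta_A\cap\{|\beta|_1\leq R\}$ with at most $k$ atoms. The value $k=\infty$ allows every distribution, and $A=R$ puts no further constraint on the means. For $\alpha>0$, let $\mathcal G_\alpha(R)=\{G:|G|_\alpha\leq R\}$. The minimax risk, with no assumption on the design, is
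$$\mathcal R(\mathcal G)=\sup_{\text{designs}}\ \inf_{\tilde s}\ \sup_{G\in\mathcal G}E\,d(s_G,\tilde s),$$
where the data are drawn from $s_G$, and $d$ is $h_n^2$ or $KL_n$.

\begin{theo}\label{t:minimax}
There is an absolute constant $C_0$ such that the following holds for both losses when $p\geq C_0n^2$. The upper bounds hold for every $p$.
\begin{enumerate}
\item[(i)] If $R^2\min(k,A^q)L\leq n$, then
$$\mathcal R(\mathcal G(k,A,R))\asymp R\sqrt{\frac{\min(k,A^q)\,L}{n}}.$$
\item[(ii)] If $R\geq1$ and $\eps_R\leq1$, then $\mathcal R(\mathcal G_\alpha(R))\asymp v_\alpha(\eps_R)$, where
$$v_\alpha(\eps)=\begin{cases}\eps^{\alpha/(\alpha+q+2)}&\text{if }\alpha<q+2,\\ \sqrt{\eps\log(e/\eps)}&\text{if }\alpha=q+2,\\ \sqrt\eps&\text{if }\alpha>q+2.\end{cases}$$
\end{enumerate}
\end{theo}

By (i), the order of $\lambda$ in the Hellinger bound of Theorem \ref{t:bounded} is optimal in $n$, $p$ and $A$. With $\pen(G)=\lambda|G|_2$, that estimator is minimax on $\mathcal G(\infty,A,R)$ without knowing $R$. Part (ii) may be compared with Gaussian location mixtures without covariates, where $\alpha$ moments give the exponent $\alpha/(\alpha+q)$, up to logarithms \cite{SG,KG}. High-dimensional covariates replace $q$ by $q+2$, and cap the exponent at $1/2$.

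The last theorem shows that the condition $\gamma\geq\gamma_q$ is necessary.

\begin{theo}\label{t:crit}
\begin{enumerate}
\item[(a)] Let $\gamma\geq\gamma_q$, $R\geq1$ and $\eps_R\leq1$. With $\lambda=R^{-\gamma}v_\gamma(\eps_R)$, for every design,
$$\sup_{G\in\mathcal G_\gamma(R)}E\,h_n^2(s_G,\hs_\gamma(\lambda))\lesssim v_\gamma(\eps_R).$$
\item[(b)] Let $0<\gamma<\gamma_q$. There are $\tau,c>0$ with the following property. Let $n$ be a large enough power of $2$, let $n\leq p\leq n^3$ and $R^{q+2}=n^{1-\tau}$. For every $\lambda>0$, there are a fixed design and a distribution $G_0$ on $\{|\beta|_1\leq R\}$ such that
$$E\,h_n^2(s_{G_0},\hs_\gamma(\lambda))\geq c.$$
In this regime $\eps_R=Ln^{-\tau}$, so that $\mathcal R(\mathcal G_\gamma(R))$ tends to $0$ at a polynomial rate.
\end{enumerate}
\end{theo}

Since $\gamma_q\leq1$ exactly when $q\leq2$, the critical response dimension for the penalty $\lambda\sum_j\pi_j|\beta_j|_1$ is two.

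\begin{rmq}
Here is an informal explanation of $\gamma_q$. A component whose mean may move by $D$ noise units from one design point to the next can pass through $D^q$ times more observations. Interpolating $m$ values of size $D$ requires an $\ell_1$-norm of about $D\sqrt m$, so the norm is multiplied by $D^{1+q/2}$. The penalty prevents this overfitting when $\gamma(1+q/2)\geq q$.
\end{rmq}

\begin{rmq}
For fixed $k$, the bound of \cite{Dev} is polynomial in $q$, whereas ours contain $A^{q/2}$. Theorem \ref{t:minimax} shows that this factor cannot be avoided when $k$ is free. As in \cite{Dev}, we study global minimizers, and we make no claim about the cost of computing them.
\end{rmq}

\section{Proofs of the theorems}\label{s:proofs}

\subsection{Main propositions used in these proofs}
The \emph{level} of a component is the integer $r=r(\beta)=\lfloor|\beta|_1\rfloor+1$. Inside an integral with respect to $G$, the letter $r$ always means $r(\beta)$. Put $K(u)=\exp(-|u|^2/(6A_\Sigma^2))$, and note that
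\begin{equation}\label{e:vol}
\int_{\R^q}\sup_{|\mu|_\infty\leq A}K(y-\mu)\,dy\lesssim A^q\qquad(A\geq1).
\end{equation}
The first proposition provides all the brackets. The number $N_r$ is the rate at which components of level $r$ are sampled. The number $D_r$ is a factor by which they are widened, which makes them cheaper to describe.

\begin{prop}\label{p:bracket}
Let $\Theta'\subset\Theta$ be nonempty, and let $(N_r)_{r\geq1}$, $(D_r)_{r\geq1}$ satisfy $\inf_rN_r>0$ and $1\leq D_r\leq r$. Define
$$\delta(y)=\sup_{(\beta,\Sigma)\in\Theta',\,x\in\mathcal X}\frac1{N_{r(\beta)}}K\Big(\frac{y-\beta x}{D_{r(\beta)}}\Big),$$
and, for a nonzero finite measure $G$ on $\Theta'$,
$$\bar s_G(y|x)=\int\varphi_\Sigma\Big(\frac{y-\beta x}{D_r}\Big)dG\ \geq\ s_G(y|x),\qquad\Gamma(G)=\int N_r\Big(\frac{Lr^2}{D_r^2}+\log r\Big)dG.$$
There are countably many functions $f_m\geq0$ with $\sup_x\int f_m(y|x)dy<\infty$, and weights $\Delta_m$ with $\sum_me^{-\Delta_m}\leq1$, such that the following holds. If $\Gamma(G)$ and $\int D_r^q\,dG$ are finite, there is a law on the indices $m$, with expectation denoted by $\Q_G$, such that on $\mathcal X\times\R^q$
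\begin{equation}\label{e:bracket}
\Q_G[f_m]=\bar s_G,\qquad\Q_G\Big[\frac1{f_m+\delta}\Big]\leq\frac1{s_G},\qquad\Q_G[\Delta_m]\leq1+C\,\Gamma(G).
\end{equation}
In particular, $\Q_G[\log(f_m+\delta)]\geq\log s_G$.
\end{prop}

The second proposition provides the minimax lower bounds.

\begin{prop}\label{p:lower}
Let $p\geq C_0n^2$. Let $(\pi_u)_{u\in\mathbb Z^q}$ be a finitely supported probability, let $U\subset\mathbb Z^q$, and let $\rho_u=0$ for $u\notin U$. Assume that for $u\in U$,
\begin{equation}\label{e:lowcond}
\rho_u\geq1,\qquad n\pi_u\geq\rho_u^2L,\qquad\sum_v\pi_ve^{-|u-v|^2/4}\leq M\pi_u.
\end{equation}
There are a fixed design and a finite family of mixtures $\sum_u\pi_u\,\mathcal N_q(\beta_ux,I_q)$, with $|\beta_u|_1\leq|u|_1+\rho_u/2$ and $|\beta_ux_i-u|_\infty\leq1/4$, on which the maximal $h_n^2$-risk of every estimator is at least
$$\frac cM\sum_{u\in U}\rho_u\sqrt{\pi_uL/n}.$$
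\end{prop}

\subsection{Notations and auxiliary results}
We write $\Phi_m=f_m+\delta$. Let $(g_m)$ be a countable family of functions, with weights such that $\sum_me^{-\Delta_m}\leq1$. There is a random variable $Z$ with $EZ\leq0$ such that, for all $m$,
\begin{equation}\label{e:dev}
P_ng_m\leq\int(e^{g_m}-1)s_0+\frac{\Delta_m+Z}{n}.
\end{equation}
Indeed, set $e^Z=\sum_m\exp\big(nP_ng_m-n\int(e^{g_m}-1)s_0-\Delta_m\big)$. Then $Ee^Z\leq1$, by independence and $u\leq e^{u-1}$.

For $0<t<1$ and an integrable $s\geq0$, put
$$J_t(s_0,s)=\frac1t\Big(1-\int s_0^{1-t}s^t\Big)+\int s-1,\qquad\text{so that }J_{1/2}=h_n^2.$$
The next three lemmas are proved in Section \ref{s:details}.

\begin{lem}\label{l:J}
\emph{(a)} For $a>0$ and any $\delta\geq0$, we have $J_t(s_0,s)\leq(1+a)J_t(s_0,s+\delta)+C_{a,t}\int\delta$.

\emph{(b)} If $s_0$ and $s$ both satisfy the last assumption of Theorem \ref{t:bounded}, then $(1-C_At)KL_n(s_0,s)\leq J_t(s_0,s)$, where $C_A$ depends only on $A,q,A_\Sigma$.
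\end{lem}

\begin{lem}\label{l:kkt}
Let $\pen(G)=\lambda|G|_\gamma^\gamma$. Problem \eqref{e:lasso} has a solution with at most $n+2$ atoms. Every solution $\hG$, with $\hs=s_{\hG}$, satisfies $\pen(\hG)\leq1$ and
\begin{equation}\label{e:kkt}
P_n(s_G/\hs)\leq1-\pen(\hG)+\pen(G)\qquad\text{for all }G.
\end{equation}
Equality holds for the Dirac mass at $\hG$-almost every point.
\end{lem}

\begin{lem}\label{l:bayes}
In Proposition \ref{p:bracket}, take $D_r=1$ and assume that $\int\delta<\infty$. There is an estimator $\tilde s$ such that, for every $s_0$ and every nonzero measure $G$ on $\Theta'$ of mass at most one,
$$E\,KL_n(s_0,\tilde s)\leq\int s_0\log\frac{s_0}{s_G}+\int\delta+\frac{1+C\,\Gamma(G)}n.$$
\end{lem}

Finally, for $\gamma>0$, $T\geq1$ and $\eps_T\leq1$, put $\omega=\omega_\gamma(\eps_T)\in[\eps_T,1]$ and $\psi_\gamma(r)=\omega+(r/T)^\gamma$. Then
\begin{equation}\label{e:sum}
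\eps_T\sum_{j\geq0}\frac{\min(1,2^j/T)^{q+2}}{\psi_\gamma(2^j)}\lesssim\omega.
\end{equation}
To see this, split the series at $2^j=T\omega^{1/\gamma}$ and at $2^j=T$. In the three cases defining $\omega_\gamma$, it is at most $C$, $C\log(e/\omega)$ and $C\omega^{(q+2)/\gamma-1}$ respectively.

\subsection{Proof of Theorem \ref{t:bounded}}
Let $d$ be the loss under consideration. Take $t=1/2$ if $d=h_n^2$. If $d=KL_n$, take $t$ so small that $1-C_At\geq(1+a)^{-1/2}$. In this proof, constants may depend on $a$ and $t$. By Lemma \ref{l:J}, for $G\in S$ and any $\delta\geq0$,
\begin{equation}\label{e:dJ}
d(s_0,s_G)\leq(1+a)J_t(s_0,s_G+\delta)+C\int\delta.
\end{equation}

For each $j\in\mathbb Z$, apply Proposition \ref{p:bracket} with $\Theta'=\Theta_A$, $N_r=2^j$ and $D_r=1$. By \eqref{e:vol}, the corresponding function $\delta_j$ has $\int\delta_j\lesssim2^{-j}A^q$. Take the union of these families, adding $|j|+2$ to the weights of the $j$-th one. Inequality \eqref{e:dev} with $g_m=t\log(\Phi_m/s_0)$ gives, for every $j$ and every $m$ in the $j$-th family,
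$$\frac1t\Big(1-\int s_0^{1-t}\Phi_m^t\Big)\leq P_n\log\frac{s_0}{\Phi_m}+\frac{\Delta_m+|j|+2+Z}{nt}.$$
Let $G\in S$ and $\rho=1+|G|_2$, so that $\Gamma(G)\lesssim2^jL\rho^2$. Apply $\Q_G$ to the last display. By concavity of $u\mapsto u^t$, the left side is at least $J_t(s_0,s_G+\delta_j)-\int\delta_j$. With \eqref{e:bracket} and \eqref{e:dJ}, we get
$$\frac{d(s_0,s_G)}{1+a}\leq P_n\log\frac{s_0}{s_G}+C\Big(\frac{A^q}{2^j}+\frac{2^jL\rho^2+|j|+1}n\Big)+\frac Z{nt}.$$
Choose $2^j\in[N,2N)$, where $N=\rho^{-1}\sqrt{A^qn/L}$. Since $|j|+1\lesssim N+1/N\lesssim\rho\sqrt{A^qnL}$, the middle term is at most $C\rho\sqrt{A^qL/n}$. For $\kappa$ large enough, this is at most $\lambda+\pen(G)$. Hence, simultaneously for all $G\in S$,
$$\frac{d(s_0,s_G)}{1+a}\leq P_n\log\frac{s_0}{s_G}+\pen(G)+\lambda+\frac Z{nt}.$$
Take $G=\hG$. On the right side, $\hG$ can be replaced by any fixed $G\in S$ at the cost $\eta$. It remains to take expectations.\qed

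\subsection{Proof of Theorem \ref{t:free}}
We use convexity to replace the log-likelihood ratio by a bounded function. This device comes from van de Geer \cite{vdG} and from Baraud and Birg\'e \cite{BB}. Write $\pen(G)=\lambda|G|_\gamma^\gamma$ and $W=\{|y|\leq T\}$.

\emph{Step 1: choice of the brackets.} Let $T'=2\cdot4^{1/\gamma}T$. Apply Proposition \ref{p:bracket} with $\Theta'=\Theta$ and
$$D_r=\max(1,r/T')^{(1-\gamma/2)_+},\qquad N_r=c_1\frac{n\,\psi_\gamma(r)D_r^2}{Lr^2}.$$
The assumption $\gamma\geq\gamma_q$ means that $q(1-\gamma/2)\leq\gamma$. For $r>T'$ we have $r\leq2|\beta|_1$, and therefore $D_r^q\leq(r/T')^\gamma\leq\lambda|\beta|_1^\gamma/4$. It follows that
\begin{equation}\label{e:mass}
\int(\bar s_G-s_G)=\int(D_r^q-1)\,dG\leq\tfrac14\pen(G).
\end{equation}
Next, $r/D_r\geq r^{\min(1,\gamma/2)}$, so that $\log r\lesssim Lr^2/D_r^2$. Thus $\Gamma(G)\lesssim c_1n(\omega+\lambda+\pen(G))$. Fix $c_1$ so small that
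\begin{equation}\label{e:code}
\frac{32}n\Q_G[\Delta_m]\leq\frac{32}n+\omega+\lambda+\tfrac12\pen(G).
\end{equation}
Last, we bound $\int_W\delta$. By \eqref{e:vol}, the levels $r\leq T'$ lying in $[2^j,2^{j+1})$ contribute at most $CL2^{j(q+2)}/(n\psi_\gamma(2^j))$. For $r>T'$ we have $1/N_r\lesssim T^2L/n$ and $K\leq1$, so all these levels together contribute at most $C\eps_T$. By \eqref{e:sum},
\begin{equation}\label{e:delta}
\int_W\delta\lesssim\omega.
\end{equation}

\emph{Step 2: a deviation inequality.} Fix $G_*$ with finite penalty, and put $s=s_{G_*}$ and $h^2=h_n^2(s_0,s)$. Define
$$\chi_m=\mathbf 1_W\frac{\Phi_m-s}{\Phi_m+s}\in[-1,1],\qquad V_m=\int_W\frac{(\Phi_m-s)^2}{\Phi_m+s}.$$
Then $\int s\chi_m=\frac12\int_W(\Phi_m-s)-\frac12V_m$ and $\int s\chi_m^2\leq V_m$. Write $s_0-s=(\sqrt{s_0}-\sqrt s)^2+2\sqrt s(\sqrt{s_0}-\sqrt s)$. The Cauchy--Schwarz inequality gives
$$\int(s_0-s)\chi_m\leq h^2+2h\sqrt{V_m}\leq5h^2+\tfrac14V_m.$$
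Also $\int s_0\chi_m^2\leq2h^2+2V_m$. Use \eqref{e:dev} with $g_m=\chi_m/16$, and $e^u\leq1+u+u^2$ for $|u|\leq1$. We obtain, for all $m$,
\begin{equation}\label{e:chi}
2P_n\chi_m\leq\int_W(\Phi_m-s)+12h^2-\tfrac14V_m+\frac{32(\Delta_m+Z)}n.
\end{equation}

\emph{Step 3: conclusion.} We have $1-s/\Phi\leq2(\Phi-s)/(\Phi+s)$ for every $\Phi>0$. So \eqref{e:kkt} and the second relation in \eqref{e:bracket} give
\begin{equation}\label{e:basic}
\pen(\hG)-\pen(G_*)\leq P_n(1-s/\hs)\leq P_n\mathbf 1_{W^c}+\Q_{\hG}[2P_n\chi_m].
\end{equation}
Let $\sigma=\int_{W^c}s$ and $\hat\sigma=\int_{W^c}\hs$. We can write $\Q_{\hG}[\Phi_m]=\hs+u$ with $u\geq0$, so that
$$\Q_{\hG}\Big[\int_W(\Phi_m-s)\Big]=\sigma-\hat\sigma+\int_Wu.$$
Moreover $V_m\geq\int_W(\sqrt{\Phi_m}-\sqrt s)^2$, and this lower bound is convex in $\Phi_m$. Hence
$$\Q_{\hG}[V_m]\geq\int_W(\sqrt{\hs+u}-\sqrt s)^2\geq\tfrac12\big(h_n^2(\hs,s)-\sigma-\hat\sigma\big)-\int_Wu.$$
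By \eqref{e:mass} and \eqref{e:delta}, $\int_Wu\leq\frac14\pen(\hG)+C\omega$. Now insert \eqref{e:chi} and \eqref{e:code} in \eqref{e:basic}. On the right side, $\hat\sigma$ has a negative coefficient, and $\pen(\hG)$ has the coefficient $\frac54\cdot\frac14+\frac12<1$. Since $1/n\lesssim\omega$, this leaves
$$\tfrac18h_n^2(\hs,s)\leq\pen(G_*)+12h^2+2\sigma+P_n\mathbf 1_{W^c}+\lambda+C\omega+\frac{32Z}n.$$
Finally, $EP_n\mathbf 1_{W^c}\leq2\sigma+2h^2$ and $\sigma\leq T^{-\gamma}\int|y|^\gamma s\lesssim\lambda+\pen(G_*)$. Take expectations and apply the triangle inequality.\qed

\subsection{Proof of Theorem \ref{t:minimax}}
We bound $KL_n$ from above and $h_n^2$ from below.

\emph{Upper bound in (i).} Let $\eps\leq1$ be the announced rate. If $k>A^q$, apply Lemma \ref{l:bayes} with $\Theta'=\Theta_A$ and $N_r=R^{-1}\sqrt{A^qn/L}$. Both $\int\delta$ and $(1+\Gamma(G))/n$ are at most $C\eps$.

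If $k\leq A^q$, we discretize the parameters directly.
\begin{itemize}
\item Round the proportions up to multiples of $\eps/k$, and normalize them. This gives $\pi_j'\geq\pi_j/(1+\eps)$, with at most $(C/\eps)^k$ possible vectors.
\item Take $\Sigma_j'$ in an $\eps$-net of the set \eqref{e:cov}, of size at most $(C/\eps)^{q^2}$.
\item Take for $\beta_j'$ an average of $\lceil R^2/\eps\rceil$ matrices having a single nonzero entry $\pm R$. Draw them independently with mean $\beta_j$, as in \cite{Pis}. Some realization has $\int|(\beta_j-\beta'_j)x|^2\bar P(dx)\leq\eps$.
\end{itemize}
By the log-sum inequality, $KL_n(s_G,s_{G'})\lesssim\eps$. The logarithm of the number of possible $G'$ is at most $CkR^2L/\eps=Cn\eps$. We conclude with the aggregation bound \eqref{e:agg} below.

\emph{Upper bound in (ii).} Let $v=v_\alpha(\eps_R)$ and $T=Rv^{-1/\alpha}$. In the three cases, $\eps_T$ is equal to $v$, $\eps_R/v$ and $\eps_R^{1-(q+2)/(2\alpha)}$ respectively. Consequently
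\begin{equation}\label{e:T}
T\geq1,\qquad\eps_T\leq1,\qquad(R/T)^\alpha=v,\qquad\omega_\alpha(\eps_T)\leq v.
\end{equation}
Put $\zeta_r=\min(1,T/r)^{q+2}$ and $N_r=n\psi_\alpha(r)/(Lr^2\zeta_r)$. For $G\in\mathcal G_\alpha(R)$, apply Lemma \ref{l:bayes} with $\Theta'=\Theta$, $s_0=s_G$ and the measure $dG'=\zeta_r\,dG$. Group the levels into dyadic blocks. Then \eqref{e:vol} and \eqref{e:sum} give $\int\delta\lesssim v$. Also $\Gamma(G')/n\lesssim\int\psi_\alpha(r)\,dG\lesssim v$, and $1/n\lesssim v$. The ratio $s_{G'}/s_G$ is the posterior mean of $\zeta_r$, so Jensen's inequality yields
$$\int s_G\log\frac{s_G}{s_{G'}}\leq\int\log\frac1{\zeta_r}\,dG\lesssim\int(r/T)^\alpha dG\lesssim v.$$

\emph{Lower bound in (i).} Choose a set $U$ of lattice points with $|u|_1\leq A/2$, whose cardinality lies between $c\min(k,A^q)$ and $\min(k,A^q)$. Apply Proposition \ref{p:lower} with $\pi$ uniform on $U$ and $\rho_u=R$. Its mixtures belong to $\mathcal G(k,A,R)$, and its bound is the announced one.

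\emph{Lower bound in (ii).} Write $\eps=\eps_R$. Part (i), with $k=\infty$ and $A=R$, gives the bound $c\sqrt\eps$. We may therefore assume that $\alpha\leq q+2$ and that $\eps$ is smaller than a suitable constant.

For $z\geq4$, let $U_z$ be a set of lattice points with $zR/4<|u|_1\leq zR/2$, whose cardinality lies between $c(zR)^q$ and $(zR)^q$. Spread a mass $w_z\geq\eps z^{q+2}$ uniformly on $U_z$, and set $\rho_u=zR$ there. The first two conditions in \eqref{e:lowcond} hold, and $U_z$ contributes at least $c\sqrt{w_z\eps z^{q+2}}$ to the sum in Proposition \ref{p:lower}. The remaining mass is put at $0\notin U$. We use the following scales.
\begin{itemize}
\item If $\alpha<q+2$, take the single scale $z=\eps^{-1/(\alpha+q+2)}$, with $w_z=z^{-\alpha}$. The sum is at least $cz^{-\alpha}$.
\item If $\alpha=q+2$, let $J\asymp\log(e/\eps)$ be the largest integer with $J2^{4\alpha J}\leq1/\eps$. Take $z=2^j$ for $J<j\leq2J$, with $w_z=z^{-\alpha}/J$. The sum is at least $c\sqrt{J\eps}$.
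\end{itemize}
In both cases $|G|_\alpha^\alpha\leq\sum_zw_z(zR)^\alpha=R^\alpha$.

It remains to check the third condition in \eqref{e:lowcond} with $M\leq C$. Let $u\in U_z$. The points of scale at least $z/2$ have weights at most $C\pi_u$. All other points, including $0$, are at distance at least $zR/(8\sqrt q)$ from $u$. They contribute at most $e^{-c(zR)^2}$, whereas $\pi_u\geq(zR)^{-\alpha-q-1}$.\qed

\subsection{Proof of Theorem \ref{t:crit}}
Part (a) follows from Theorem \ref{t:free} and \eqref{e:T} with $\alpha=\gamma$.

For (b), since $\gamma/2<q/(q+2)$, we can fix $\tau\in(0,1)$ such that
\begin{equation}\label{e:tau}
n^{8\tau+\gamma/2}R^{-q}\longrightarrow0.
\end{equation}
All limits below are uniform in $\lambda$. For a power of two $d\leq n$, let $\mathcal H_d$ be the following design. Take the rows of a $d\times d$ Hadamard matrix whose first column consists of ones, repeat each row $n/d$ times, and add $p-d$ zero columns. By orthogonality, any $v\in\R^d$ is interpolated at the $d$ design points by a linear form of $\ell_1$-norm at most $|v|$.

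Under $G_0$, let $\Sigma=I_q$, let the first column of $\beta$ be uniform on $[0,R/q]^q$, and let the other columns vanish. The $Y_i$ are then i.i.d., with density $s_0\leq(q/R)^q$. The event $\Omega=\{\max_i|Y_i|_\infty\leq2R\}$ has probability tending to one. Write $\lambda=T^{-\gamma}$ and $\hs_i=\hs(Y_i|x_i)$.

\emph{First case: $T\leq n^\tau R$.} Use the design $\mathcal H_n$. We show that almost all the mass of $\hG$ lies near $\beta=0$. Put $\Lambda=\lambda R^\gamma\geq n^{-2\tau}$ and $\rho=n^{2\tau}R$. Since $\pen(\hG)\leq1$,
\begin{equation}\label{e:far}
\hG(|\beta|_1>\rho)\leq(T/\rho)^\gamma\leq n^{-\tau\gamma}.
\end{equation}
On $\Omega$, some $\beta$ with $|\beta|_1\leq2qR\sqrt n$ interpolates all the observations. Inequality \eqref{e:kkt} at $(\beta,I_q)$ gives
\begin{equation}\label{e:inv}
P_n(1/\hs)\lesssim1+\Lambda n^{\gamma/2}.
\end{equation}

Next, consider $M=\sup P_n\varphi_\Sigma(y-\beta x)$, the supremum being over $(\beta,\Sigma)\in\Theta$ with $|\beta|_1\leq\rho$. We have $\varphi_\Sigma(u)\leq g(u):=e^{-|u|^2/(2A_\Sigma)}$. Let $\beta'$ be an average of $\lceil\rho^2\rceil$ independent matrices with mean $\beta$, each having a single nonzero entry $\pm\rho$. The mean of $|(\beta'-\beta)x|^2$ is at most one. By Jensen's inequality, the mean of $g(y-\beta'x)$ is at least $e^{-1/2}g(y-\beta x)$. Hence $M\leq e^{1/2}\max_{\beta'}P_ng(y-\beta'x)$, where $\beta'$ takes at most $(2pq)^{\lceil\rho^2\rceil}$ values. As $e^g-1\leq2g$, inequality \eqref{e:dev} shows that
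\begin{equation}\label{e:M}
EM\lesssim R^{-q}+\rho^2L/n=R^{-q}(1+n^{3\tau}L)\lesssim n^{4\tau}R^{-q}.
\end{equation}

Let $\mathcal A=\{R/(4q)\leq|\beta|_1\leq\rho\}$, and let $\hs_{\mathcal A}\leq\hs$ be the part of $\hs$ that comes from $\mathcal A$. Integrate the equality case of \eqref{e:kkt} over $\mathcal A$. This gives
$$(4q)^{-\gamma}\Lambda\,\hG(\mathcal A)\leq P_n(\hs_{\mathcal A}/\hs)\leq P_n\sqrt{\hs_{\mathcal A}/\hs}\leq\sqrt{M\,P_n(1/\hs)}.$$
By \eqref{e:inv}, \eqref{e:M} and \eqref{e:tau}, $E[\hG(\mathcal A)\mathbf 1_\Omega]\lesssim(n^{8\tau+\gamma/2}R^{-q})^{1/2}\to0$. With \eqref{e:far}, we find that $\hG(|\beta|_1\geq R/(4q))\to0$ in probability. So the mass which $\hs$ gives to $\{y_1\geq R/(2q)\}$ tends to $0$ in probability. The mass which $s_0$ gives to this set is $1/2$. This proves the claim in the first case.

\emph{Second case: $T>n^\tau R$.} Let $D=\log n$, and let $m$ be the largest power of two with $m(2qD/R)^q\leq1/4$. Use the design $\mathcal H_d$ with $d=n/m\lesssim R^2n^\tau D^q$. We show that a fixed fraction of the mass of $\hs$ lies next to the observations.

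Call $i$ \emph{isolated} if no $j\neq i$ has $x_j=x_i$ and $|Y_j-Y_i|_\infty\leq D$. Each $i$ is isolated with probability at least $3/4$. So the set $\mathcal I$ of isolated indices has at least $n/2$ elements with probability at least $1/2$. We work on the intersection of this event with $\Omega$.

Cover $[-2R,2R]^q$ by at most $Cm$ cubes of side $D$. A given cube contains at most one isolated observation per design point. Interpolate these observations, and use the center of the cube as the value at the other design points. Carrying the center by the first column, we obtain a matrix with
$$|\beta|_1\lesssim R+D\sqrt d\lesssim Rn^{\tau/2}D^{1+q/2}.$$
For large $n$ this norm is at most $T$, so its penalty is at most one. Apply \eqref{e:kkt} at $(\beta,I_q)$ and sum over the cubes. We get $\sum_{i\in\mathcal I}1/\hs_i\lesssim nm$. The Cauchy--Schwarz inequality then gives $\sum_{i\in\mathcal I}\hs_i\gtrsim n/m=d$.

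Let $\mathcal B$ be the union of the disjoint sets $\{x_i\}\times\{y:|y-Y_i|\leq1\}$, $i\in\mathcal I$. Since $\varphi_\Sigma(u+v)+\varphi_\Sigma(u-v)\geq2e^{-|v|^2/2}\varphi_\Sigma(u)$,
$$\int_{\mathcal B}\hs\gtrsim\frac1d\sum_{i\in\mathcal I}\hs_i\gtrsim1,\qquad\text{whereas}\qquad\int_{\mathcal B}s_0\lesssim mR^{-q}\lesssim D^{-q}\to0.$$
Thus $h_n^2(s_0,\hs)\geq c$ with probability at least $1/2-o(1)$.\qed

\section{Proofs of Propositions \ref{p:bracket} and \ref{p:lower}}\label{s:props}

\subsection{Proof of Proposition \ref{p:bracket}}
We need two lemmas, both proved in Section \ref{s:details}. The first is the exact representation announced in the introduction.

\begin{lem}\label{l:kernel}
There are countably many continuous functions $F_\iota(y|x)\geq0$, and weights $\ell_\iota$ with $\sum_\iota e^{-\ell_\iota}\leq1$, with the following property. For each $(\beta,\Sigma)\in\Theta$ there is a law $\mathsf P_{\beta,\Sigma}$ on the indices $\iota$, measurable in $(\beta,\Sigma)$, under which, for all $x\in[-1,1]^p$ and $y\in\R^q$,
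$$\mathsf EF_\iota(y|x)=\varphi_\Sigma(y-\beta x),\qquad\mathsf EF_\iota(y|x)^2\leq\varphi_\Sigma(y-\beta x)K(y-\beta x),\qquad\mathsf E\,\ell_\iota\lesssim(1+|\beta|_1)^2L.$$
\end{lem}

\begin{lem}\label{l:poisson}
Let $Y$ be the sum of a function $\xi\geq0$ over the points of a Poisson process with finite intensity $\Pi$. If $\int\xi\,d\Pi=s>0$ and $\int\xi^2d\Pi\leq\delta s$, then $E[1/(Y+\delta)]\leq1/s$.
\end{lem}

An index $m$ is a finite, possibly empty, list of pairs $(r,\iota)$. Put
$$f_m(y|x)=\sum_{(r,\iota)\in m}\frac1{N_r}F_\iota(y/D_r\,|\,x),\qquad\Delta_m=\log2+\sum_{(r,\iota)\in m}\big(\ell_\iota+\log(4r^2)\big).$$
Since $\sum_{r,\iota}e^{-\ell_\iota}/(4r^2)\leq1/2$, we have $\sum_me^{-\Delta_m}\leq1$.

Given $G$, draw a Poisson process on $\Theta'$ with intensity $N_r\,dG$, which is finite because $\Gamma(G)$ is. To each point $(\beta,\Sigma)$, attach its level $r$ and an independent index $\iota\sim\mathsf P_{\beta/D_r,\Sigma}$. The list of these pairs defines the law $\Q_G$.

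Fix $(x,y)$, and let $\xi=F_\iota(y/D_r|x)/N_r$. Let $\Pi$ be the intensity of the marked process. Lemma \ref{l:kernel} gives
$$\int\xi\,d\Pi=\bar s_G(y|x),\qquad\int\xi^2d\Pi\leq\int\frac1{N_r}(\varphi_\Sigma K)\Big(\frac{y-\beta x}{D_r}\Big)dG\leq\delta(y)\,\bar s_G(y|x).$$
The first relation in \eqref{e:bracket} follows, and Lemma \ref{l:poisson} gives the second. The third follows from Lemma \ref{l:kernel} and $1+|\beta|_1/D_r\leq2r/D_r$. The bound on the logarithm is Jensen's inequality.

Finally, discard the indices that are charged by no $\Q_G$. Each remaining $f_m$ is at most a constant times some $\bar s_G$, and $\int\bar s_G(y|x)dy=\int D_r^q\,dG<\infty$.\qed

\subsection{Proof of Proposition \ref{p:lower}}
We use a theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann \cite{LPRT}, in the form given in \cite[Theorem 1.2]{GKKMR}. There are absolute constants $c_0,c_0'>0$ such that, for $N\geq c_0d$, some $N$ vectors of $\{\pm1\}^d$ have an absolutely convex hull that contains $c_0'\big(B_\infty^d\cap\sqrt{\log(eN/d)}\,B_2^d\big)$. Here $B_\infty^d$ and $B_2^d$ are the unit balls of $\ell_\infty^d$ and $\ell_2^d$.

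Let $b=\lfloor(p-1)/(2n)\rfloor$. If $C_0$ is large, then $b\geq\max(c_0,\sqrt p)$. For each power of two $d\leq n$, let $H_d$ be the $d\times bd$ matrix whose columns are such vectors. Then every $f\in\{\pm1\}^d$ can be written as
\begin{equation}\label{e:quot}
f=H_d\theta,\qquad|\theta|_1\leq C_1\max\big(1,\sqrt{d/L}\big).
\end{equation}
The design has a column of ones and one block of columns for each $d$. In that block, $x_i$ is the row of $H_d$ numbered $i\bmod d$. This uses at most $1+2nb\leq p$ columns, and the others are set to zero.

For $u\in U$, let $d_u$ be the largest power of two not exceeding $\rho_u\sqrt{n\pi_uL}$. By \eqref{e:lowcond}, $1\leq d_u\leq n\pi_u$. Put
$$a_u=c_2\sqrt{d_u/(n\pi_u)}\leq c_2,\qquad c_2=\min\big(1/4,1/(2C_1)\big).$$
For $f=(f_u)_{u\in U}$ with $f_u\in\{\pm1\}^{d_u}$, let $s_f$ be the mixture whose component $u$ has, at $x_i$, the mean
$$u+a_uf_u(i\bmod d_u)\,e_1.$$
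Here $e_1$ is the first basis vector, and the mean is simply $u$ when $u\notin U$. Since $a_u\sqrt{d_u/L}\leq c_2\rho_u$, relation \eqref{e:quot} provides matrices $\beta_u$ with the required bounds.

We now follow Assouad's argument. Fix $i$ and $u\in U$. Let $f'$ be obtained from $f$ by changing the sign of $f_u(i\bmod d_u)$. This affects at most $2n/d_u$ observations. By convexity, each of them contributes at most $2\pi_ua_u^2$ to the Kullback--Leibler divergence between the two laws of the sample. This divergence is at most $4c_2^2\leq1/4$, so the total variation distance is at most $1/2$.

On the cube $Q_u=u+[-1/2,1/2)^q$, both conditional densities at $x_i$ are bounded by $C\sum_v\pi_ve^{-|u-v|^2/4}\leq CM\pi_u$. At the point $u+z$, they differ by $2\pi_u\varphi(z)e^{-a_u^2/2}|\sinh(a_uz_1)|$. Therefore
$$\int_{Q_u}\Big(\sqrt{s_f(y|x_i)}-\sqrt{s_{f'}(y|x_i)}\Big)^2dy\gtrsim\frac{\pi_ua_u^2}M\gtrsim\frac{\rho_u}M\sqrt{\frac{\pi_uL}n}.$$
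Let $\tilde s$ be any estimator, and let $f$ be uniformly distributed. Pairing each $f$ with $f'$ shows that the expectation of $\int_{Q_u}(\sqrt{\tilde s(y|x_i)}-\sqrt{s_f(y|x_i)})^2dy$ obeys the same lower bound, up to a constant. The cubes are disjoint. Sum over $u\in U$ and average over $i$.\qed

\section{Some details}\label{s:details}

\subsection{Proof of Lemma \ref{l:kernel}}
Append a coordinate $1$ to $x$, and call the result $\tilde x$. Let $V$ be the set of the $2q(p+1)$ matrices of size $q\times(p+1)$ with a single nonzero entry $\pm1$. An index is a pair $\iota=(\rho,\nu)\in\mathbb N^*\times\mathbb N^V$, with the weight
$$\ell_\iota=(\rho+1)\log2+|\nu|_1\log(2|V|).$$
At most $|V|^j$ vectors $\nu$ have $|\nu|_1=j$, so $\sum_\iota e^{-\ell_\iota}\leq1$.

\emph{Step 1: definition and positivity.} Fix $\rho$, $x$ and $y$, and put
$$M=32\rho^2,\qquad w=\frac1{32\rho},\qquad a_v=w\,v\tilde x\in\R^q,\qquad c_y=(w|y|-1/2)_+ .$$
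Thus $|a_v|\leq w$, $wM=\rho$ and $w^2M=1/32$. With $\langle\cdot,\cdot\rangle$ extended bilinearly, define an entire function on $\mathbb C^V$ by
$$g(\zeta)=(2\pi)^{-q/2}\exp\Big(-\frac12\Big\langle y-\sum_v\zeta_va_v,\,y-\sum_v\zeta_va_v\Big\rangle+\frac{w^2}2\Big(\sum_v\zeta_v-M\Big)^2+c_y\Big(\sum_v\zeta_v-M\Big)\Big).$$
The last two terms vanish on the hyperplane $\sum_v\zeta_v=M$. Their role is to ensure positivity. Define $F_{(\rho,\nu)}(y|x)=F(\nu)$ by the expansion
\begin{equation}\label{e:gen}
e^{\sum_v\zeta_v}g(\zeta)=\sum_\nu F(\nu)\frac{\zeta^\nu}{\nu!}.
\end{equation}
The left side is a positive constant times the exponential of
$$\sum_v\Big(1-\frac1{32}+\langle y,a_v\rangle+c_y\Big)\zeta_v+\frac12\sum_{v,v'}\big(w^2-\langle a_v,a_{v'}\rangle\big)\zeta_v\zeta_{v'}.$$
All the coefficients of this polynomial are nonnegative. Hence $F(\nu)\geq0$.

\emph{Step 2: the mean.} Let $B\in\R^{q\times(p+1)}$ and $\rho=\lfloor|B|_1\rfloor+1$. We can write $B=w\sum_v\theta_vv$, with all $\theta_v>0$ and $\sum_v\theta_v=M$. To do so, decompose $B$ along its entries and spread the unused mass uniformly over $V$. Let the $\nu_v$ be independent Poisson variables with means $\theta_v$. Their law does not depend on $(x,y)$. With $u=y-B\tilde x$, identity \eqref{e:gen} gives
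$$\mathsf EF(\nu)=g(\theta)=\varphi(u).$$
Also $\mathsf E|\nu|_1=M$, so that $\mathsf E\,\ell_\iota\lesssim\rho^2L$.

\emph{Step 3: the second moment.} Let $\xi_v$ be independent complex Gaussian variables, whose real and imaginary parts are independent $\mathcal N(0,1/2)$. The monomials $\xi^\nu$ are orthogonal, with squared norms $\nu!$. Therefore
$$\mathcal S:=\sum_\nu\frac{\theta^\nu}{\nu!}\big(\partial^\nu g(\theta)\big)^2=E\big|g\big((\theta_v+\sqrt{\theta_v}\,\xi_v)_v\big)\big|^2.$$
Put $\Xi=\sum_v\sqrt{\theta_v}\,\xi_va_v$ and $\Upsilon=\sum_v\sqrt{\theta_v}\,\xi_v$. Let $X=\langle u,\Re\Xi\rangle+c_y\Re\Upsilon$. Expanding the exponent and dropping two nonpositive terms gives
$$\mathcal S\leq\varphi(u)^2\,E\exp\big(2X+w^2(\Re\Upsilon)^2+|\Im\Xi|^2\big).$$
Since $w|B\tilde x|\leq w\rho\leq1/2$, we have $c_y\leq w|u|$. The centered Gaussian variable $X$ thus has variance at most $\frac M2(2w|u|)^2=|u|^2/16$. The variable $w\Re\Upsilon$ has variance $1/64$. The vector $\Im\Xi$ is independent of both, and the trace of its covariance is at most $1/64$. By the Cauchy--Schwarz inequality,
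\begin{equation}\label{e:second}
\mathcal S\leq\varphi(u)^2e^{|u|^2/4}\Big(\frac{16}{15}\Big)^{1/4}\Big(\frac{32}{31}\Big)^{1/2}\leq\varphi(u)e^{-|u|^2/4}.
\end{equation}

We claim that $\mathsf EF(\nu)^2=\mathcal S$. The Charlier polynomials $C_\alpha$, $\alpha\in\mathbb N^V$, are defined by
$$\mathcal L_z(\nu):=\prod_v(1+z_v/\theta_v)^{\nu_v}e^{-z_v}=\sum_\alpha C_\alpha(\nu)\frac{z^\alpha}{\alpha!}.$$
They are orthogonal for the law of $\nu$, with $\mathsf EC_\alpha^2=\alpha!/\theta^\alpha$. So $\tilde F=\sum_\alpha\partial^\alpha g(\theta)\,\theta^\alpha C_\alpha/\alpha!$ converges in $L^2$, and $\mathsf E\tilde F^2=\mathcal S$. Moreover $\mathsf E[\tilde F\mathcal L_z]=g(\theta+z)$ for all $z$. This says that $\tilde F$ satisfies \eqref{e:gen}. Hence $\tilde F=F$, which proves the claim.

\emph{Step 4: general covariance.} Given $(\beta,\Sigma)$, draw $b\sim\mathcal N_q(0,\Sigma-I_q)$, and then draw $\iota$ as in Step 2 for $B=(\beta,b)$. This defines $\mathsf P_{\beta,\Sigma}$. The assertions on $\mathsf EF_\iota$ and $\mathsf E\,\ell_\iota$ follow by integrating over $b$.

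Now let $u=y-\beta x$, and let $\epsilon\sim\mathcal N_q(0,I_q)$ be independent of $b$. By \eqref{e:second},
$$\mathsf EF_\iota^2\leq E\big[\varphi(u-b)e^{-|u-b|^2/4}\big]=\varphi_\Sigma(u)\,E\big[e^{-|\epsilon|^2/4}\,\big|\,\epsilon+b=u\big].$$
The conditional law of $\epsilon$ is Gaussian, with mean $\mu=\Sigma^{-1}u$ and covariance $\Sigma'=I_q-\Sigma^{-1}\preceq I_q$. So the conditional expectation equals
$$\det(I_q+\Sigma'/2)^{-1/2}\exp\big(-\tfrac14\mu^t(I_q+\Sigma'/2)^{-1}\mu\big)\leq e^{-|\mu|^2/6}\leq K(u).\qed$$

\subsection{Proof of Lemma \ref{l:poisson}}
For $t>0$, the function $z\mapsto(1-e^{-tz})/z=\int_0^te^{-uz}du$ is convex and decreasing. Under the probability $\xi\,d\Pi/s$, the mean of $\xi$ is at most $\delta$. Jensen's inequality gives $\int(1-e^{-t\xi})d\Pi\geq s(1-e^{-t\delta})/\delta$. Hence
$$E\frac1{Y+\delta}=\int_0^\infty e^{-t\delta}Ee^{-tY}dt\leq\int_0^\infty e^{-t\delta}\exp\Big(-\frac s\delta(1-e^{-t\delta})\Big)dt=\frac{1-e^{-s/\delta}}s.\qed$$

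\subsection{Proof of Lemma \ref{l:J}}
(a) We have $J_t(s_0,s)=\int s_0\Psi(s/s_0)$, where $\Psi(u)=(1-u^t)/t+u-1$ and the integrand is $s$ where $s_0=0$. The function $\Psi$ is nonnegative, decreases on $[0,1]$ and increases afterwards, with $0<\Psi(0)\leq1/t$. It suffices to show that $\Psi(u)\leq(1+a)\Psi(u+v)+Cv$ for $u,v\geq0$. Choose $u_0\in(0,1/2)$ with $\Psi(0)\leq(1+a)\Psi(2u_0)$.
\begin{itemize}
\item If $u+v\leq2u_0$, the choice of $u_0$ gives the inequality.
\item If $u\geq u_0$, use $\Psi'\geq-1/u_0$ on $[u_0,\infty)$.
\item Otherwise $u<u_0<v$, and $\Psi(u)\leq v/(tu_0)$.
\end{itemize}

(b) We adapt to unequal covariances the radial argument of Jia, Polyanskiy and Wu \cite{JPW}. Here constants may depend on $A$. Fix $x$, and let $l=\log(s_0/s)$ and $H(l)=e^{-l}-1+l$. The Kullback--Leibler divergence at $x$ is $\int s_0H(l)\,dy$, which is finite.

Consider a ray $y=z\mathbf e$, $z\geq0$, $|\mathbf e|=1$. The derivatives in $z$ of $\log s_0$ and of $\log s$ are averages of terms $-\langle\mathbf e,\Sigma^{-1}(z\mathbf e-\mu)\rangle$. So they lie in $[-z-A\sqrt q,\,-z/A_\Sigma+A\sqrt q]$. Let $f(z)=z^{q-1}s_0(z\mathbf e)$. There is a constant $z_0$ such that $|l'|\leq Cz$ and $(\log f)'\leq-cz$ for $z\geq z_0$. In particular $\int_z^\infty f\leq f(z)/(cz)$ there.

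On the ball of radius $z_0$, $|l|$ is bounded by a constant $M\geq1$. Put $g=(l-M)_+$, which vanishes on this ball. Integration by parts gives
$$\int_{z_0}^\infty g^2f\,dz=\int_{z_0}^\infty2gg'\Big(\int_z^\infty f\Big)dz\leq C\int_{z_0}^\infty gf\,dz.$$
We have $g\leq H(l)$ and $\min(l_+,M)^2\leq CH(l)$. Integrating over the directions and over $x$, we obtain $\int s_0l_+^2\leq C\,KL_n(s_0,s)$. Finally, $H(tl)\leq t^2l^2/2$ for $l\geq0$, and $H(tl)\leq t^2H(l)$ for $l\leq0$. Therefore
$$KL_n(s_0,s)-J_t(s_0,s)=\frac1t\int s_0H(tl)\leq C_At\,KL_n(s_0,s).\qed$$

\subsection{Proofs of Lemmas \ref{l:kkt} and \ref{l:bayes}}
Both arguments are standard; see Lindsay \cite{Lin} and Yang and Barron \cite{YB}.

\begin{proof}[Proof of Lemma \ref{l:kkt}]
As $s_G\leq1$, a minimizing sequence has bounded penalty, so it is tight. The criterion is lower semicontinuous for weak convergence, and a minimizer exists. The criterion depends on $G$ only through $n+1$ integrals. By Carath\'eodory's theorem, these are matched by a distribution with at most $n+2$ atoms.

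The derivative of the criterion along $(1-t)\hG+tG$ at $t=0^+$ is nonnegative, which is \eqref{e:kkt}. Taking $G$ concentrated on $\beta=0$ gives $\pen(\hG)\leq1$. For Dirac masses, both sides of \eqref{e:kkt} have integral one with respect to $\hG$. They are therefore equal $\hG$-almost everywhere.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bayes}]
Let $(t_m)$ be any countable family of conditional densities, with $\sum_me^{-\Delta_m}\leq1$. Take a prior proportional to $e^{-\Delta_m}$. Let $\tilde s_i$ be the posterior mean of $t_m$ given the first $i-1$ observations. Then $\prod_i\tilde s_i(Y_i|X_i)\geq e^{-\Delta_m}\prod_it_m(Y_i|X_i)$ for all $m$. Let $w_i$ be the density of the law of $X_i$ with respect to $n\bar P$, and put $\tilde s=\sum_iw_i\tilde s_i$. Taking logarithms and expectations, and using convexity, we get
\begin{equation}\label{e:agg}
E\,KL_n(s_0,\tilde s)\leq\inf_m\big\{KL_n(s_0,t_m)+\Delta_m/n\big\}.
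\end{equation}
Apply this to $t_m(y|x)=\Phi_m(y|x)/\int\Phi_m(y'|x)dy'$, and bound the infimum by the mean under $\Q_G$. Proposition \ref{p:bracket} gives $\Q_G[\log\Phi_m]\geq\log s_G$ and bounds $\Q_G[\Delta_m]$. By Jensen's inequality, $\Q_G[\log\int\Phi_m\,dy]\leq\log(1+\int\delta)\leq\int\delta$.
\end{proof}

\end{document}
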